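\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{statement}{Statement}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\Planted}{\mathsf{Planted}}
\newcommand{\key}{\mathrm{key}}
\DeclareMathOperator{\sign}{sign}

\title{Beating Evolution Strategies with the Source Code Is as Hard as\\
Beating Monte Carlo, under Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation computes a gradient for the price of a few forward passes. For the Gaussian-smoothed objectives used on chaotic or discontinuous unrolled computation graphs, evolution strategies (ES) and persistent evolution strategies (PES) need a number of passes proportional to the number of parameters. We ask whether reading the program can remove this cost in the worst case. On a graph with $P$ parameters, $T$ steps and a bounded loss, ES and PES reach normalized error $\gamma$ with $O(M)$ step evaluations, where $M=PT/\gamma^2$. Let $T$ and $1/\gamma$ be polynomial in $P$, with $\gamma$ below an absolute constant. Assume subexponentially secure indistinguishability obfuscation and one-way functions, and the hardness of quadratic residuosity. Suppose that some algorithm reaches error $\gamma$ at the cost of $M^c$ evaluations, for step circuits of every large polynomial size. We prove that the mean of any circuit of large polynomial size can then be estimated as accurately as with $M$ samples, at the cost of $M^{c+\eta}$ samples, for every $\eta>0$. Under the same assumptions, ES and PES therefore have the optimal exponent in all these regimes if and only if Monte Carlo sampling does. If the randomized strong exponential time hypothesis also holds, then $c\ge1/2$, so smoothed objectives admit no cheap gradient principle.
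\end{abstract}

\section{Introduction}

An unrolled computation graph applies one parameterized step many times and reports a loss. Recurrent networks, simulators and the inner loops of meta-learning all have this form. When the step is differentiable, reverse-mode differentiation returns the gradient at a constant multiple of the forward cost, whatever the number $P$ of parameters. This is the \emph{cheap gradient principle} \citep{baur}. Over long horizons, however, the loss can be so irregular that its exact gradient is useless, and one optimizes a Gaussian smoothing of it instead \citep{parmas,metz}.

Evolution strategies estimate the smoothed gradient from perturbed forward passes. The PES estimator of \citet{pes} does so from partial unrolls without truncation bias, and later variants lower its variance by reusing noise \citep{single,nres}. The variance of each of these estimators is proportional to $P$. They treat the step as a black box, although in most applications we have its code. \citet{pes} already exploit the code in their PES+Analytic estimator, and many other hybrids have been proposed. This leaves a basic question: can some general method use the code to make smoothed gradients cheap?

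Query lower bounds say nothing about algorithms that read the program. Nor is it enough to obfuscate a hard black-box instance. The smoothed gradient can be learned from polynomially many queries, so even a virtual black-box obfuscator \citep{barak} is allowed to print an accurate estimate of it. In addition, the gap in question is only a factor of $P$, which the usual overhead of obfuscation would erase.

We answer the question with a reduction. Under cryptographic assumptions, any polynomial worst-case improvement over ES gives a polynomial improvement over Monte Carlo sampling for the most basic estimation problem, the mean of one output bit of an arbitrary program. The hard graphs are ordinary circuits, given to the algorithm in full, with no oracle gates.

\paragraph{Contributions}
All our results are worst-case statements about bounded losses. They use Assumption~\ref{as:crypto} (subexponentially secure obfuscation and one-way functions, and quadratic residuosity). The horizon $T$ and the inverse error $1/\gamma$ are polynomial in $P$, and $\gamma$ is below an absolute constant. The lower bounds concern steps whose cost is a large polynomial in $P$.
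\begin{itemize}
\item We reduce mean estimation at the accuracy of $M=PT/\gamma^2$ samples to smoothed gradient estimation with error $\gamma$, losing only a factor $M^\eta$ for any $\eta>0$ (Statement~\ref{st:main}). Up to a constant, $M$ is the number of step evaluations that ES and PES use. The reduction works for every truncation length.
\item We deduce that ES and PES have the optimal exponent among all algorithms, in every such regime, if and only if Monte Carlo sampling has the optimal exponent (Statement~\ref{st:opt}).
\item Under the randomized strong exponential time hypothesis (SETH), with no hypothesis about Monte Carlo, we get the exponent $1/2$. For constant $T$ and $\gamma$, a smoothed gradient then costs $P^{1/2-o(1)}$ forward passes, while the smoothed value costs $O(1)$.
\item We extend both bounds to unbiased estimators, to biased estimators that only return a descent direction, and to minimizing a strongly convex regularized objective (Statement~\ref{st:cons}).
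\end{itemize}

\section{Background}
\label{sec:background}

Norms are Euclidean, and $\tilde O$ hides powers of $\log M$. Algorithms are randomized and run on a word RAM.

\paragraph{Problem Setup.}
A \emph{graph} is a recurrence
\[
s_t=f(s_{t-1};\theta_t),\qquad t=1,\dots,T,\qquad s_0=0 .
\]
The step $f$ is one fixed Boolean circuit with $F$ gates, counting inputs and outputs. It reads the state and a fixed-point encoding of $\theta_t\in\R^P$. The loss is a number $L\in[-1,1]$ stored in $s_T$. A forward pass costs $TF$.

\paragraph{Smoothing.}
Let the truncation length $K$ divide $T$, and put $B=T/K$. We measure parameters in units of the perturbation scale. Draw independent $\epsilon_1,\dots,\epsilon_B\sim\mathcal N(0,I)$, run the graph with $\theta_t=\theta+\epsilon_{\lceil t/K\rceil}$, and define $J(\theta)=\E L$. This is the objective of PES. For $K=T$ it is the objective of full-unroll ES and of the noise-reuse estimators. Put $\zeta=B^{-1/2}\sum_b\epsilon_b$, a standard Gaussian vector. Differentiating the Gaussian density gives the \emph{normalized gradient}
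\begin{equation}
g:=B^{-1/2}\,\nabla J(0)=\E[\zeta L].
\label{eq:g}
\end{equation}
Bessel's inequality gives $\|\E[\zeta X]\|^2\le\E X^2$ for every scalar $X$. In particular, $\|g\|\le1$. \emph{Gradient estimation} is the task of reading $f$ and returning $\hat g$ such that $\|\hat g-g\|\le\gamma$ with probability at least $2/3$.

\paragraph{Evolution Strategies.}
For a terminal loss, PES averages $\zeta L$ over $N$ independent particles. Its mean squared error is at most $P/N$. It therefore solves gradient estimation with $N=\lceil3P/\gamma^2\rceil$, that is, with $O(M)$ evaluations of $f$, where
\[
M=PT/\gamma^2 .
\]
The value $J(0)$, or the component of $g$ in one given direction, needs only $O(1/\gamma^2)$ particles.

\paragraph{Regimes and Overhead.}
Let $\gamma_0=10^{-6}$. A \emph{regime} specifies $T$, $K$ and $\gamma$ as efficiently computable functions of $P$. We require that $T$ is even, $\gamma\le\gamma_0$, $T=\Theta(P^{a})$ and $\gamma=\Theta(P^{-b})$ for constants $a,b\ge0$. A task can be done with \emph{overhead} $X\ge1$ if, for every sufficiently large constant $k$, some algorithm solves it on all circuits with at most $M^k$ gates in time $O(XM^k)$. Thus PES has overhead $\tilde O(M)$. An algorithm with running time $M^cF^{1+o(1)}+M^{O(1)}$ has overhead $M^{c+\eta}$ for every $\eta>0$.

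\paragraph{Monte Carlo Estimation.}
\emph{Mean estimation} is the task of reading a number $M$ and a circuit $C$ with outputs in $\{\pm1\}$, and returning its mean on uniform inputs within $M^{-1/2}$, with probability at least $2/3$. Sampling has overhead $\tilde O(M)$. We use the following name for the assertion that this exponent is optimal.
\begin{quote}
\textbf{Monte Carlo hypothesis.} For no $c<1$ can mean estimation be done with overhead $M^c$.
\end{quote}
For a concrete case, let $C(j)$ be the parity of a long list of hash values indexed by $j$. If the hypothesis failed, one could estimate the bias of these bits more accurately than by evaluating as many of them as time allows. We also use randomized SETH \citep{seth}: there is no $\eta>0$ such that, for every clause width, satisfiability of CNF formulas on $\nu$ variables can be decided with bounded error in time $O(2^{(1-\eta)\nu})$.

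\paragraph{Obfuscation.}
Our cryptographic assumptions involve no specific running-time exponent.

\begin{assumption}\label{as:crypto}
For some $\alpha>0$, the following hold.
\begin{enumerate}
\item There is a randomized polynomial-time compiler $\iO(1^\lambda,\cdot)$ that preserves the function of a circuit. For two polynomial-size circuits with equal size and function, polynomial-size circuits distinguish the compilations with advantage at most $2^{-\lambda^\alpha}$ for all large $\lambda$.
\item There is a one-way function that, for all large $\lambda$, circuits of size $2^{\lambda^\alpha}$ invert on random $\lambda$-bit inputs with probability at most $2^{-\lambda^\alpha}$.
\item Let $Q$ be a random $\kappa$-bit product of two primes congruent to $3$ modulo $4$, and let $u$ be uniform in $\Z_Q^*$. Polynomial-size circuits distinguish $(Q,u^2)$ from $(Q,-u^2)$ with negligible advantage.
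\end{enumerate}
\end{assumption}

\citet{jls} derive the first item from subexponential versions of four well-studied assumptions. The third item is the quadratic residuosity assumption.

\section{Related Work}

Table~\ref{tab:compare} places our bounds beside the known algorithms.

\begin{table}[t]
\centering
\caption{\textbf{Cost of a gradient, in evaluations of the step.} The last two rows are worst-case bounds on overhead, and both use Assumption~\ref{as:crypto}.}
\label{tab:compare}
\smallskip
\begin{tabular}{lccc}
\toprule
Method & Reads the code & Smoothed & Cost\\
\midrule
Reverse mode (differentiable steps) & yes & no & $O(T)$\\
ES, PES, noise-reuse ES & no & yes & $O(PT/\gamma^2)$\\
\midrule
Any algorithm, under SETH & yes & yes & $\ge(PT/\gamma^2)^{1/2-o(1)}$\\
Any algorithm, under the Monte Carlo hypothesis & yes & yes & $\ge(PT/\gamma^2)^{1-o(1)}$\\
\bottomrule
\end{tabular}
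\end{table}

\paragraph{Gradient Estimators That Use the Code.}
The cheap gradient principle extends to generalized derivatives of many nonsmooth programs \citep{kakade,bolte}. For smoothed or stochastic objectives, analytic derivatives have been combined with likelihood ratios in several ways \citep{parmas,guided,pes,ni}. \citet{arya} differentiate programs with discrete randomness, and they name variance reduction and an unbiased reverse mode as open directions. Our results limit what any such method can guarantee for all programs.

\paragraph{Lower Bounds.}
Dimension-dependent lower bounds for derivative-free optimization \citep{shamir,duchi} assume access to function values only. \citet{bolte} prove hardness results for explicit programs, but these concern directional derivatives and the Clarke subdifferential at a point. \citet{qseth} and \citet{chen} study conjectures, in the quantum setting, that a circuit's description does not help with tasks such as approximate counting. The Monte Carlo hypothesis is a classical assumption of this kind, made for one scalar task.

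\paragraph{Hardness from Obfuscation.}
Obfuscation gives superpolynomial hardness for continuous local search \citep{hy}. The works closest to ours in method are \citet{tlp}, who build time-lock puzzles by hiding a worst-case computation, and \citet{il}, who use obfuscation for fine-grained worst-case to average-case reductions.

Our proof combines several known techniques. These are punctured programs \citep{sw}, input-by-input replacement of equivalent samplers \citep{cltv}, obfuscation of a garbled circuit in small pieces \citep{applebaum,bglpt}, and somewhere statistically binding hashing \citep{hw}. Our hash is the one in the retrieval scheme of \citet{ko}, and our sampler is a simple Bernoulli factory \citep{keane}. Planting a scalar problem in a random coordinate is familiar from communication lower bounds for mean estimation \citep{gmn}. To our knowledge, the reduction from sampling to smoothed gradients is new.

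\section{From Smoothed Gradients to Monte Carlo}
\label{sec:main}

We first state the reduction and the resulting optimality theorem. We then construct the graphs, state their two key properties, and give the algorithm.

\begin{statement}[Gradients estimate means]\label{st:main}
Under Assumption~\ref{as:crypto} there is a constant $k_0$ with the following property. Fix a regime and constants $k,\eta>0$, and put $F=(M^k+P^{k_0})M^\eta$. Suppose that a polynomial-time algorithm $\mathcal A$ solves gradient estimation on all graphs with at most $F$ gates. Then, for large $P$, the mean of any circuit with at most $M^k$ gates can be estimated within $2000M^{-1/2}$, with probability at least $2/3$, using $O(\log^2M)$ calls to $\mathcal A$ and $\tilde O(F)$ further time. The state of each graph passed to $\mathcal A$ consists of $P+3$ numbers of $O(\log M)$ bits.
\end{statement}

\begin{statement}[Optimality of ES and PES]\label{st:opt}
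Let Assumption~\ref{as:crypto} hold.
\begin{enumerate}
\item Under the Monte Carlo hypothesis, in every regime, gradient estimation cannot be done with overhead $M^c$ for any $c<1$.
\item If that hypothesis fails, then in some regime gradient estimation can be done with overhead $M^c$ for some $c<1$.
\item Under randomized SETH, in every regime, gradient estimation cannot be done with overhead $M^c$ for any $c<1/2$.
\end{enumerate}
\end{statement}

The proofs are in Appendices~\ref{app:main} and~\ref{app:opt}.

\paragraph{Overview.}
Put $\delta=M^{-1/2}$. Our graph has a hidden weight vector $w$ with entries of order $\delta$, and its gradient is close to a known multiple of $w$, of order $\sqrt T\,w$. An estimate with total error $\gamma$ has error $O(\gamma/\sqrt P)$ in a typical coordinate. It therefore determines a typical $w_i$ to within $O(\delta)$, which is the accuracy of $M$ samples. We add the unknown mean of $C$ to one weight $w_i$ and read it back from the gradient.

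Three things are needed. The graph must behave as if it had this weight while evaluating $C$ only a few times per step. The index $i$ must be hidden, so that $\mathcal A$ cannot concentrate its error there. Finally, hiding $i$ must slow down $C$ by much less than a factor of $P$.

\subsection{Construction}

Let $\kappa$ be a small constant power of $M$, rounded up. The quantities $P$, $M$ and $\kappa$ are polynomially related, so ``polynomial'' and ``negligible'' have the same meaning for all three.

\paragraph{Sampling with an Unknown Weight.}
Let $C$ have $m=O(\log M)$ input bits and mean $\mu\in2^{-m}\Z$. Fix a current guess $\mu_0\in2^{-m}\Z\cap[-1,1]$ and an integer $3\le r=O(\log M)$. Define
\begin{equation}
\rho=2\pi2^{-r},\qquad q=2^{m+r},\qquad\omega=2\pi/q,\qquad d=2^m(\mu-\mu_0)\in\Z .
\label{eq:params}
\end{equation}
Then $\rho<1$ and $\omega d=\rho(\mu-\mu_0)$. The reduction does not know $d$.

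For $a\in\Z_q$ and $\chi\in\{-1,0,1\}$, the sampler $\Samp(a,\chi)$ draws independent uniform inputs $u_1,\dots,u_{3\kappa}$ and computes
\[
Z=\frac14\sum_{l=0}^{3\kappa}\frac{(\chi\rho)^l}{l!}\,
\sin\Big(\omega a-\chi\rho\mu_0+\frac{l\pi}2\Big)\prod_{j=1}^lC(u_j).
\]
We have $|Z|\le e/4<1$. The sampler returns $+1$ with probability $(1+Z)/2$, computed to $3\kappa$ bits, and $-1$ otherwise. The product has mean $\mu^l$, so Taylor's theorem gives
\begin{equation}
\E\,\Samp(a,\chi)=\tfrac14\sin\big(\omega(a+\chi d)\big)+O(2^{-3\kappa}).
\label{eq:samp}
\end{equation}
Thus $\Samp(a,\chi)$ and $\Samp(a+\chi d,0)$ have almost the same law. The sampler has $|C|\kappa^{O(1)}$ gates and uses $\kappa^{O(1)}$ random bits. We write these bits after a semicolon when they are supplied explicitly.

\paragraph{Hiding the Coordinate.}
Let $Q$ be as in Assumption~\ref{as:crypto}, with prime factor $p$. Given $y_1,\dots,y_P\in\Z_Q^*$, hash $x\in\{\pm1\}^P$ to the $\kappa$-bit number
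\[
h(x)=\prod_{j:\,x_j=-1}y_j\bmod Q .
\]
Let $\chi(h)$ be the Legendre symbol of $h$ modulo $p$, taken to be $+1$ when $p$ divides $h$. If $y_i$ is the negative of a square and all other $y_j$ are squares, then
\begin{equation}
\chi(h(x))=x_i\qquad\text{for every }x .
\label{eq:bind}
\end{equation}
Let $\pad$ and $\coin$ be independent puncturable pseudorandom functions (Appendix~\ref{app:tools}). The first maps hashes to $\Z_q$. The second supplies random bits for $\Samp$. Put $n=T/2$. For $v\in\Z^P$, Figure~\ref{fig:programs} defines two distributions over a program $U$ on $\{\pm1\}^P$ and a program $V$ on $\{0,1\}^\kappa\times\Z_q\times\{1,\dots,n\}$.

\begin{figure}[t]
\centering
\begin{tabular}{lll}
\toprule
 & $\Ideal(v)$ & $\Planted(v,i)$\\
\midrule
$y_1,\dots,y_P$ & independent uniform squares & the same, with $y_i$ negated\\
$U(x)$ & $\ip vx+\pad(h(x))\bmod q$ & the same\\
$V(h,a,t)$ & $\Samp\big(a-\pad(h),\,0;\,\coin(h,a,t)\big)$
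 & $\Samp\big(a-\pad(h),\,\chi(h);\,\coin(h,a,t)\big)$\\
\bottomrule
\end{tabular}
\caption{\textbf{The ideal and planted programs.} Each distribution outputs $Q$, $y$, and obfuscations of $U$ and $V$. Both can be sampled without knowing $\mu$.}
\label{fig:programs}
\end{figure}

The split into two programs keeps the cost low. The program $U$ has a long input but does not contain $C$, and we compile it with $\iO$. The program $V$ contains $C$ but has at most $2\kappa$ input bits, and we compile it with the low-overhead obfuscator $\Obf$ of Appendix~\ref{app:tools}. The security proof enumerates only these short inputs. Enumerating all $2^P$ values of $x$ would force a security parameter larger than $P$.

By \eqref{eq:samp} and \eqref{eq:bind}, the planted program imitates the weights $v+de_i$, where $e_i$ is a standard basis vector. Appendix~\ref{app:hide} shows that its code does not reveal the imitation.

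\begin{statement}[The planted coordinate is hidden]\label{st:hide}
Under Assumption~\ref{as:crypto}, for $C$ of polynomial size, polynomial-size circuits distinguish $\Planted(v,i)$ from $\Ideal(v+de_i)$ with negligible advantage, uniformly in $C,\mu_0,r,v$ and $i$.
\end{statement}

\paragraph{The Unrolled Graph.}
The state holds a counter, a vector $z\in\R^P$, an integer $Y$ and the loss. In the first $n$ steps, the graph adds $\theta_t$ to $z$. In step $n+t$, for $t=1,\dots,n$, it sets $x=\sign(z)$ and adds $V(h(x),U(x),t)$ to $Y$. The loss is
\[
L=\sin(Y/\sqrt n).
\]
Numbers are stored with $O(\log M)$ bits. We take enough bits that, at $\theta=0$, rounding changes $x$ with probability at most $M^{-10}$, and otherwise changes $L$ by at most $M^{-10}$. One circuit performs every step. Its size and construction time are at most
\begin{equation}
(|C|+P^{k_0})\,\kappa^{k_1},
\label{eq:size}
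\end{equation}
where $k_0$ and $k_1$ depend only on the cryptographic primitives. The gradient of this graph is computed in Appendix~\ref{app:grad}.

\begin{statement}[The gradient reveals the weights]\label{st:grad}
Under Assumption~\ref{as:crypto}, there is an explicit number $\Gamma\ge\sqrt T/25$, depending only on $T$ and $K$, with the following property. If $|\omega v_j|\le7000\delta$ for all $j$, then the graph built from $\Ideal(v)$ satisfies $\|g-\Gamma\omega v\|\le\gamma/5$, except with negligible probability.
\end{statement}

\paragraph{Algorithm.}
A shift can be hidden among the random weights only if it is $O(\delta)$. We therefore scale the unknown difference $\mu-\mu_0$ by $\rho$ and refine the guess in rounds. Assume that $2^m\ge M$. Start with $\mu_0=0$ and $\Delta=1$, and repeat the following while $\Delta>1200\delta$.
\begin{enumerate}
\item Choose the least $r\ge3$ with $\rho\Delta\le1200\delta$, and put $R=\lceil6000\delta/\omega\rceil$.
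\item Draw $v$ uniformly from $\{-R,\dots,R\}^P$ and $i$ uniformly from $\{1,\dots,P\}$. Run $\mathcal A$ on the graph built from $\Planted(v,i)$, and record $\hat g_i/\Gamma-\omega v_i$.
\item Let $X$ be the median of $\Theta(\log M)$ independent runs of step 2.
\item Replace $\mu_0$ by the point of $2^{-m}\Z\cap[-1,1]$ nearest to $\mu_0+X/\rho$, and halve $\Delta$.
\end{enumerate}
The output is the final $\mu_0$.

\section{Consequences}
\label{sec:cons}

In practice ES is often run with far fewer than $P$ particles, and its estimates are only weakly aligned with the gradient. The lower bounds cover this setting as well.

\begin{statement}[Variance, alignment and optimization]\label{st:cons}
Let Assumption~\ref{as:crypto} hold, and fix a regime with $\gamma=\gamma_0$. Suppose either that $c<1$ and the Monte Carlo hypothesis holds, or that $c<1/2$ and randomized SETH holds. Let $W\in[1,P]$ and $\beta\in[P^{-1/2},1]$ be efficiently computable from $P$. None of the following is possible.
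\begin{enumerate}
\item With overhead $(PT)^c/W$, return an unbiased estimate of $g$ with total variance at most $W$.
\item With overhead $\beta^2(PT)^c$, return a vector $\hat u$ with $\|\hat u\|\le1$ such that $\E\ip{\hat u}g\ge\beta\|g\|$ whenever $\|g\|\ge\gamma_0/10$.
\item With overhead $(PT)^c$, minimize $J(\theta)+(2B/\gamma_0)\|\theta\|^2$ to within $\gamma_0^3/64$, with probability at least $2/3$.
\end{enumerate}
\end{statement}

The proof is in Appendix~\ref{app:cons}. PES attains total variance $W$ with $O(PT/W)$ step evaluations, so the first item is tight under the Monte Carlo hypothesis. The second item allows arbitrary bias. The objective in the third item is strongly convex with condition number below $1.01$. A constant number of exact gradient steps would minimize it to the stated accuracy.

\section{Conclusion}

Under cryptographic assumptions, a general method that used the source code to beat ES or PES by a polynomial factor would also beat Monte Carlo sampling. With randomized SETH added, smoothed objectives have no cheap gradient principle. Faster estimators must then rely on structure that general programs lack, such as stable dynamics or a small Lipschitz constant.

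Our hard graphs are artificial, their steps are expensive, and the constants are not practical. We have not derived the Monte Carlo hypothesis from SETH, so under SETH and Assumption~\ref{as:crypto} alone a gap remains between the exponents $1/2$ and $1$. The converse in Statement~\ref{st:opt} uses a polynomially small $\gamma$, and we do not know whether it holds for constant $\gamma$.

\appendix
\section*{Supplementary Material}
The appendices contain the proofs.
\begin{itemize}
\item Appendix~\ref{app:tools} states the cryptographic tools and constructs the low-overhead obfuscator.
\item Appendices~\ref{app:hide} and~\ref{app:grad} prove the two properties of our graphs.
\item Appendix~\ref{app:main} analyzes the reduction.
\item Appendices~\ref{app:opt} and~\ref{app:cons} derive the lower bounds and their consequences.
\end{itemize}

\section{Cryptographic Tools}
\label{app:tools}

Item 2 of Assumption~\ref{as:crypto} yields the following two standard primitives. After decreasing $\alpha$, each has distinguishing advantage at most $2^{-\lambda^\alpha}$ against polynomial-size circuits.

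\paragraph{Puncturable Pseudorandom Functions.}
These are pseudorandom functions, with any polynomial input and output lengths, whose key can be \emph{punctured} at a chosen input $j$ \citep{ggm,sw}. The punctured key evaluates the function at every other input. Given this key, the value at $j$ is indistinguishable from uniform.

\paragraph{Garbled Circuits.}
A circuit $G$ and an input to it have a randomized encoding that consists of $O(|G|)$ pieces \citep{yao,aik}. The randomness consists of $O(|G|)$ blocks. Each piece is computed by a circuit of size $\lambda^{O(1)}$ from at most one input bit and $O(1)$ blocks. A decoder of size $|G|\lambda^{O(1)}$ always recovers the output of $G$. Two inputs with the same output have indistinguishable encodings.

\medskip
We use these primitives and $\iO$ with $\lambda=\lceil(6\kappa)^{1/\alpha}\rceil$, so that each use costs advantage at most $2^{-6\kappa}$. Distinguishers are nonuniform, so the bounds hold uniformly over all the intermediate distributions below. All versions of a circuit passed to $\iO$ are padded to a common size.

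The next statement uses the technique of \citet{applebaum} and \citet{bglpt}. We prove the form that we need.

\begin{statement}[Obfuscation with low overhead]\label{st:obf}
Let Assumption~\ref{as:crypto} hold, and let $G(\key,u)$ be a circuit of size polynomial in $\kappa$, where $u$ has at most $2\kappa$ bits. There is a randomized compiler whose output $\Obf(G,\key)$ is a circuit computing $G(\key,\cdot)$. The compile time and output size are $|G|\kappa^{O(1)}$, with an exponent that depends only on the primitives. If $G(\key,\cdot)=G(\key',\cdot)$, then polynomial-size circuits distinguish $\Obf(G,\key)$ from $\Obf(G,\key')$ with advantage at most $2^{-3\kappa}$ for large $\kappa$.
\end{statement}

\begin{proof}
Choose a puncturable pseudorandom function that maps each $u$ to a seed. Using that seed as the key of a second pseudorandom function, define the $b$th block of garbling randomness to be its value at $b$. For each piece of the encoding, form the circuit that maps $u$ to that piece of the encoding of $(\key,u)$. This circuit contains at most one bit of $\key$ and has size $\kappa^{O(1)}$. Apply $\iO$ to each such circuit separately, and attach the decoder. The result has the stated function and size.

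For $0\le j\le2^{|u|}$, consider the variant in which every piece uses $\key'$ when $u<j$ and $\key$ otherwise. We pass from $j$ to $j+1$ as follows.
\begin{enumerate}
\item In every piece, puncture the first function at $j$ and store the output of that piece at $u=j$ as a constant. No function changes, so this costs $O(|G|)$ uses of $\iO$.
\item Replace the seed at $j$ by a uniform seed, and then replace the blocks derived from it by uniform blocks. The stored constants now form a fresh encoding of $(\key,j)$.
\item Replace them by an encoding of $(\key',j)$. This is allowed because $G(\key,j)=G(\key',j)$.
\item Undo the first two changes, moving the threshold to $j+1$.
\end{enumerate}
The first and last variants are, piece by piece, functionally equal to the two compilations. The total advantage is $O(2^{2\kappa}|G|2^{-6\kappa})$, which is at most $2^{-3\kappa}$ for large $\kappa$.
\end{proof}

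Every version of $V$ used in this paper begins by running a circuit of size $\kappa^{O(1)}$ on $(h,a,t)$. This small circuit either returns the answer directly or produces the arguments for one call to $\Samp$. We take its description as the key, and we let $G$ be a universal circuit followed by $\Samp$. Thus all versions share one $G$, of size $|C|\kappa^{O(1)}$, which does not depend on $v$ or $i$. The input has $\kappa+O(\log M)\le2\kappa$ bits. Every version of $U$ has size $(P\kappa)^{O(1)}$, since only $v\bmod q$ matters. Together with Statement~\ref{st:obf}, these bounds prove \eqref{eq:size}.

\section{Proof that the Planted Coordinate Is Hidden}
\label{app:hide}

\begin{proof}[Proof of Statement~\ref{st:hide}]
We transform $\Planted(v,i)$ in three stages. The intermediate programs may contain $d$, because they occur only in the proof.

\paragraph{Stage 1: Making the Shift Explicit.}
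We replace $V$ by
\[
V_0(h,a,t)=\Samp\big(a-\pad(h)+d\chi(h),\,0;\,\coin(h,a,t)\big),
\]
one input at a time, using a threshold on the inputs. To change the rule at one input, puncture $\coin$ there and store the output bit as a constant. The function is unchanged, so Statement~\ref{st:obf} applies. Next, replace the value of $\coin$ at that input by uniform bits. The stored bit is now a fresh draw from $\Samp(a-\pad(h),\chi(h))$. By \eqref{eq:samp}, this is within total variation $O(2^{-3\kappa})$ of a fresh draw from $\Samp(a-\pad(h)+d\chi(h),0)$. Make this replacement and undo the two preceding changes. There are at most $2^{2\kappa}$ inputs, so the stage costs advantage $O(2^{-\kappa})$.

\paragraph{Stage 2: Moving the Shift into $U$.}
For $0\le j\le2^\kappa$, define
\begin{align*}
\pad_j(h)&=\pad(h)+d\chi(h)\mathbf 1[h<j],\\
U_j(x)&=\ip vx+\pad_j(h(x)),\\
V_j(h,a,t)&=\Samp\big(a-\pad_j(h)+d\chi(h),\,0;\,\coin(h,a,t)\big),
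\end{align*}
with arithmetic modulo $q$. The pair $(U_0,V_0)$ computes the same functions as the programs at the end of Stage 1.

To pass from $j$ to $j+1$, puncture $\pad$ at $j$ in both programs. In both, store the value $\pad_j(j)=\pad(j)$ as a constant. Neither function changes. Given the punctured key, both $\pad(j)$ and $\pad(j)+d\chi(j)$ are indistinguishable from a uniform element of $\Z_q$. We may therefore change the common constant to $\pad(j)+d\chi(j)=\pad_{j+1}(j)$. The programs now compute $U_{j+1}$ and $V_{j+1}$, and we restore the unpunctured key. Each value of $j$ costs $O(2^{-3\kappa})$, so the stage costs $O(2^{-2\kappa})$.

\paragraph{Stage 3: Erasing the Index.}
For $j=2^\kappa$, equation \eqref{eq:bind} gives
\[
U_j(x)=\ip{v+de_i}x+\pad(h(x)),\qquad
V_j(h,a,t)=\Samp\big(a-\pad(h),\,0;\,\coin(h,a,t)\big).
\]
These are the rules of $\Ideal(v+de_i)$. With one more use of each obfuscator, we pass to the descriptions in Figure~\ref{fig:programs}, which do not contain $p$. The whole output can now be generated from $(Q,y_i)$ without the factorization of $Q$. By item 3 of Assumption~\ref{as:crypto}, we may replace $y_i$ by a uniform square at negligible cost. The result is $\Ideal(v+de_i)$.
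\end{proof}

\section{The Gradient of the Ideal Graph}
\label{app:grad}

\begin{proof}[Proof of Statement~\ref{st:grad}]
By Bessel's inequality, rounding changes $g$ by at most $3M^{-5}$, so we analyze the graph without rounding. Its loss is a function $L(x)$ of the vector $x=\sign(z)$, which is uniform on $\{\pm1\}^P$. Write $w=\omega v$ and $\tau=n^{-1/2}$.

\paragraph{Reduction to the Cube.}
At $\theta=0$ we have $z=\sum_bn_b\epsilon_b$, where $n_b\le K$ counts the steps of block $b$ among the first $n$ steps. The correlation between $\zeta_j$ and $z_j$ is
\[
\varrho=\frac{n}{\sqrt{B\sum_bn_b^2}}\ge\frac n{\sqrt{BKn}}=\frac1{\sqrt2}.
\]
Hence $\E[\zeta\mid x]=\varrho\sqrt{2/\pi}\,x$, and \eqref{eq:g} becomes
\begin{equation}
g=\varrho\sqrt{2/\pi}\;\E_x[xL(x)].
\label{eq:cube}
\end{equation}

\paragraph{Removing the Pseudorandom Noise.}
In the ideal graph,
\[
V(h(x),U(x),t)=\Samp\big(\ip vx,\,0;\,\coin(h(x),U(x),t)\big).
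\]
Put $s(x)=\frac14\sin\ip wx$. If the $n$ outputs were independent signs with mean $s(x)$, the expected loss would be
\[
\phi(x)=\operatorname{Im}\big(\cos\tau+\mathrm i\,s(x)\sin\tau\big)^n .
\]
Let $D=L-\phi$. For independent uniform $x$ and $x'$,
\[
\|\E_x[xD(x)]\|^2=\E_{x,x'}\big[\ip x{x'}D(x)D(x')\big].
\]
We bound the expectation of this quantity over the graph. The expression in brackets is at most $4P$ in absolute value. It can be computed in polynomial time, to negligible error, with oracle access to $\coin$. Replacing $\coin$ by a random function therefore changes its expectation negligibly.

After this replacement, condition on everything except $\coin$. If $h(x)\ne h(x')$, then $D(x)$ and $D(x')$ are independent, and by \eqref{eq:samp} each has mean $O(n2^{-3\kappa})$. For $x\ne x'$, the ratio $h(x)/h(x')$ is a uniform square in $\Z_Q^*$, so a collision has probability at most $2^{-P}+O(2^{-\kappa})$. Thus $\|\E_x[xD(x)]\|^2$ has negligible expectation. By Markov's inequality, $\|\E_x[xD(x)]\|\le\gamma/10$ except with negligible probability.

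\paragraph{Linearization.}
The function $s\mapsto\operatorname{Im}(\cos\tau+\mathrm is\sin\tau)^n$ is odd, and its third derivative on $[-1,1]$ is at most $n^3\tau^3=n^{3/2}$ in absolute value. Its derivative at zero is $A=n\sin\tau\cos^{n-1}\tau$. Since $\sin\tau\ge0.84\tau$ and $\cos^{n-1}\tau\ge1-(n-1)/(2n)\ge1/2$, we have $0.42\sqrt n\le A\le\sqrt n$. Taylor's theorem gives
\[
\Big|\phi(x)-\frac A4\ip wx\Big|
\le\frac{n^{3/2}}6\Big(\frac{|\ip wx|}4\Big)^3+\frac{\sqrt n}{24}|\ip wx|^3
\le\frac{n^{3/2}}{20}|\ip wx|^3 .
\]
We have $\E_x\ip wx^6\le15\|w\|^6$ and $\sqrt n\|w\|\le7000\delta\sqrt{PT/2}\le5000\gamma$. Bessel's inequality on the cube now yields
\[
\Big\|\E_x[x\phi(x)]-\frac A4w\Big\|\le\frac{\sqrt{15}}{20}(5000\gamma)^3\le\frac\gamma{40},
\]
where the last step uses $\gamma\le10^{-6}$.

Set $\Gamma=\varrho\sqrt{2/\pi}\,A/4$. Then $\Gamma\ge0.42\sqrt{T/2}/(4\sqrt\pi)\ge\sqrt T/25$. The prefactor in \eqref{eq:cube} is at most $1$, so for large $P$
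\[
\|g-\Gamma w\|\le\gamma/10+\gamma/40+3M^{-5}\le\gamma/5. \qedhere
\]
\end{proof}

\section{Proof of the Reduction}
\label{app:main}

\begin{proof}[Proof of Statement~\ref{st:main}]
First we shorten the input of the given circuit. Let $m=\lceil\log_2M\rceil$, and compose the circuit with a uniformly random affine map over $\mathbb F_2$ from $\{0,1\}^m$ to its input space. The images of distinct points are uniform and pairwise independent. By Chebyshev's inequality, the mean changes by at most $10\delta$ with probability at least $0.99$. Call the new circuit $C$ and its mean $\mu$. It has $\tilde O(M^k)$ gates. Take $\kappa=\lceil M^{\eta/(2k_1)}\rceil$. By \eqref{eq:size}, for large $P$ all our graphs have at most $F$ gates and can be built in time $O(F)$.

We show that the algorithm of Section~\ref{sec:main} maintains $|\mu-\mu_0|\le\Delta$. This holds initially. Suppose that it holds at the start of a round.

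\paragraph{Parameters.}
We have $\rho\Delta>600\delta$. For $r>3$ this follows from the minimality of $r$, and for $r=3$ it follows from $\rho=\pi/4$ and $\Delta>1200\delta$. Also $r=O(\log M)$ and $\omega=\rho2^{-m}\le\delta$, so $\omega R\le7000\delta$. Finally, $|\omega d|\le\rho\Delta\le1200\delta$, so $|d|\le R/5$.

\paragraph{One Run.}
Put $v'=v+de_i$. Call a run of step 2 \emph{good} if
\[
|\hat g_i/\Gamma-\omega v'_i|\le150\delta .
\]
Equivalently, the recorded value is within $150\delta$ of $\omega d$. For fixed $v$ and $i$, a polynomial-size circuit can run $\mathcal A$ and test this event. By Statement~\ref{st:hide}, its probability changes negligibly if the graph is built from $\Ideal(v')$.

Conditional on $i$, the law of $v'$ is at total variation distance $|d|/(2R+1)\le1/10$ from the uniform law on $\{-R,\dots,R\}^P$. At a further cost of $1/10$, we may therefore take $v'$ uniform and independent of $i$. Then $i$ is independent of $v'$, of the graph and of $\hat g$.

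In this experiment, Statement~\ref{st:grad} and the guarantee of $\mathcal A$ show that, with probability at least $2/3-o(1)$,
\[
\|\hat g/\Gamma-\omega v'\|\le\frac{6\gamma/5}{\sqrt T/25}=30\sqrt P\,\delta .
\]
On this event, at most $P/25$ coordinates have error above $150\delta$. An actual run is therefore good with probability at least
\[
\frac23\cdot\frac{24}{25}-\frac1{10}-o(1)\ge0.53 .
\]

\paragraph{Refinement.}
By Hoeffding's inequality, the median satisfies $|X-\omega d|\le150\delta$ with probability at least $1-1/M$. In that case
\[
|\mu_0+X/\rho-\mu|\le150\delta/\rho<\Delta/4 .
\]
Since $\mu$ lies on the grid, rounding to the nearest grid point at most doubles this error. The invariant therefore holds with $\Delta/2$.

There are $O(\log M)$ rounds, each with $O(\log M)$ calls. With probability at least $0.99-o(1)$, the output is within $1210\delta$ of the mean of the original circuit.
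\end{proof}

\section{Proof of the Optimality Statement}
\label{app:opt}

\begin{proof}[Proof of Statement~\ref{st:opt}]
Suppose that gradient estimation can be done with overhead $M^c$ in some regime. Consider a mean estimation instance with parameter $M'$ and at most $(M')^k$ gates, for large $k$. Choose $P$ so that $M=\Theta(M')$ and $M\ge2000^2M'$. Statement~\ref{st:main} solves the instance using graphs with at most $M^{k+2\eta}$ gates, and hence in time $\tilde O(M^{k+c+2\eta})$. Since $\eta$ is arbitrary,
\begin{equation}
\text{mean estimation can be done with overhead }M^{c'}\text{ for every }c'>c .
\label{eq:transfer}
\end{equation}
This proves item 1.

\paragraph{Item 3.}
By \eqref{eq:transfer}, it suffices to rule out mean estimation with overhead $M^c$ for $c<1/2$. Suppose that it is possible, and fix an admissible $k$. Take a CNF formula with $\nu$ variables and $\nu^{O(1)}$ clauses. Let $C$ read an assignment to the first $m$ variables, try all assignments to the others, and return $+1$ exactly when one of them satisfies the formula. It has $2^{\nu-m}\nu^{O(1)}$ gates. Its mean is $-1$ if the formula is unsatisfiable, and at least $-1+2^{1-m}$ otherwise.

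Mean estimation with $M=4^{m+1}$ separates these cases. Choose the least $m$ for which the bound on the size of $C$ is at most $M^k$, so that $m=\nu/(2k+1)+O(\log\nu)$. The running time is
\[
O(M^{k+c})=2^{\nu(2k+2c)/(2k+1)}\,\nu^{O(1)}.
\]
The coefficient of $\nu$ is below $1$ and does not depend on the clause width. This contradicts randomized SETH.

\paragraph{Item 2.}
Suppose that mean estimation can be done with overhead $M^c$ for some $c<1$. Take $T=K=2$ and $\gamma=\gamma_0P^{-b}$, so that $M=\Theta(P^{1+2b})$. We express each $g_j=\E[\zeta_jL]$ through the mean of a circuit. Sample the leading $O(\log M)$ digits of each Gaussian coordinate from a table of polynomial size, and draw any later digits uniformly. Run the graph, clip $\zeta_j$ at $\pm\log M$, and round $\zeta_jL/\log M$ randomly to $\pm1$. The resulting circuit has $\tilde O(F)+M^{O(1)}$ gates, and its mean is $g_j/\log M+O(M^{-2})$.

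We need each $g_j$ within $\gamma/\sqrt P=\Theta(M^{-1/2})$. Apply mean estimation with parameter $\tilde O(M)$, and take the median of $O(\log M)$ runs for each coordinate. The total overhead is $\tilde O(PM^c)=\tilde O(M^{c+1/(1+2b)})$. The exponent is below $1$ when $b$ is large.
\end{proof}

\section{Proof of the Consequences}
\label{app:cons}

\begin{proof}[Proof of Statement~\ref{st:cons}]
Here $M=\Theta(PT)$. In each case we solve gradient estimation with overhead $M^{c+\eta}$ for every $\eta>0$, which contradicts Statement~\ref{st:opt}.

\paragraph{Item 1.}
Average $\lceil3W/\gamma_0^2\rceil$ independent estimates and apply Chebyshev's inequality.

\paragraph{Item 2.}
We apply the estimator repeatedly to a residual loss. For $\|a\|\le1$, define
\[
L_a=\tfrac13\Big(L-\sqrt{\pi/2}\,\|a\|\sign\ip a\zeta\Big)\in[-1,1].
\]
At $\theta=0$, the vector $\zeta$ is a positive multiple of $\sum_t\theta_t$, which the graph can accumulate. Thus $L_a$ is the loss of a graph with $F+M^{O(1)}$ gates. With enough digits, its normalized gradient is within $M^{-5}$ of $(g-a)/3$. Whenever $\|g-a\|\ge\gamma_0/2$, the estimator applied to this graph therefore satisfies $\E\ip{\hat u}{g-a}\ge\beta\|g-a\|/2$.

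Start from $a=0$. In each iteration, replace $a$ by the projection of $a+s\hat u$ onto the unit ball, where $s=\beta\gamma_0/12$. Let
\[
\Psi(a)=\big(\|g-a\|-\gamma_0/2\big)_+^2 .
\]
This is the squared distance to a ball, so its gradient is $2$-Lipschitz. The projection does not increase $\Psi$, because $\|g\|\le1$. Hence
\[
\E[\Psi(a_{j+1})\mid a_j]\le\Psi(a_j)-s\beta\sqrt{\Psi(a_j)}+s^2 .
\]
Sum over $\lceil s^{-2}\rceil=O(\beta^{-2})$ iterations and use $\Psi(0)\le1$. A uniformly chosen iterate satisfies $\E\sqrt\Psi\le2s/\beta=\gamma_0/6$. By Markov's inequality, it lies within $\gamma_0$ of $g$ with probability at least $2/3$.

\paragraph{Item 3.}
Put $\vartheta=\sqrt B\,\theta$, $\tilde J(\vartheta)=J(\theta)$ and $\Lambda=4/\gamma_0$. The objective is $\tilde J(\vartheta)+\Lambda\|\vartheta\|^2/2$. At every point,
\[
\nabla\tilde J=\E[\zeta L],\qquad\nabla^2\tilde J=\E[(\zeta\zeta^\top-I)L],
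\]
where $L$ is the loss of the run centered at that point. So $\|\nabla\tilde J\|\le1$ and $\|\nabla^2\tilde J\|_{\mathrm{op}}\le2$. The objective is therefore $(\Lambda-2)$-strongly convex and $(\Lambda+2)$-smooth.

Its minimizer satisfies $\Lambda\vartheta^*=-\nabla\tilde J(\vartheta^*)$. Hence $\|\vartheta^*\|\le1/\Lambda$ and $\|\Lambda\vartheta^*+g\|\le2/\Lambda=\gamma_0/2$. If $\hat\vartheta$ has suboptimality at most $\gamma_0^3/64$, strong convexity gives
\[
\Lambda^2\|\hat\vartheta-\vartheta^*\|^2\le\frac{2\Lambda^2}{\Lambda-2}\cdot\frac{\gamma_0^3}{64}\le\frac{\gamma_0^2}4 .
\]
Thus $-\Lambda\hat\vartheta$ lies within $\gamma_0$ of $g$.
\end{proof}

\end{document}
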